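\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\avg}{\operatorname{avg}_\ell}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{PhaseLift for Coded Diffraction Patterns:\\ The Exact Number of Masks}
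\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PhaseLift is known to recover a signal in $\C^n$ from $C\log n$ random coded diffraction patterns, for a large unspecified constant $C$. If each mask blocks each pixel with probability $q$, no method can succeed before every pixel has been illuminated, which takes about $\log_{1/q}n$ masks.

We prove that this is the only obstruction, for every signal that is not essentially supported on a bounded number of pixels. When masks are added one at a time, with high probability PhaseLift becomes exact at the very mask that illuminates the last pixel. Its failure probability with $L$ masks equals $1-(1-q^L)^n$ up to a relative error $n^{-1/3}$, down to any prescribed polynomially small level. The masks need no symmetry and no moment identity, so binary $0/1$ apertures are included. The proof combines an operator norm estimate that goes beyond the matrix Bernstein inequality with a golfing scheme that reuses its masks.
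\end{abstract}

\section{Introduction}

A far-field detector records the squared modulus of the Fourier transform of an object, and one such record rarely determines the object. In the coded diffraction pattern (CDP) model, the object $x\in\C^n$ is therefore exposed $L$ times through known diagonal masks $D_\ell$. The data are
\begin{equation}\label{eq:cdp}
 |FD_\ell x|^2,\qquad 1\le \ell\le L,
\end{equation}
where $F$ is the discrete Fourier transform. PhaseLift~\cite{CESV,CSV} replaces $xx^*$ by a positive semidefinite matrix and solves the resulting convex program. Every mask costs an exposure, so one wants to know how many masks the method needs.

Cand\`es, Li, and Soltanolkotabi~\cite{CLS} posed this problem for random masks and showed that $\mathcal O(\log^4n)$ suffice. Gross, Krahmer, and Kueng~\cite{GKK} obtained $\mathcal O(\log^2n)$ and a logarithmic lower bound. Huang and Li~\cite{HL} settled the order: $C\omega\log n$ masks give exact recovery with probability $1-n^{-\omega}$. Since then, Cai, Jin, Wu, and Xia~\cite{CJWX} have proved stability under noise at the same order, and Huang and Wang~\cite{HW} have analyzed a Gauss--Newton method. Specially designed masks, with a different algorithm, are treated in~\cite{BCM}.

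The best of these PhaseLift guarantees determine the number of exposures only up to a large constant factor. They also require symmetric mask entries that satisfy a fourth moment identity. This excludes the simplest physical mask, a screen with random holes.

The lower bound of Huang and Li is, by contrast, explicit. For masks that block each pixel with probability $1/2$, they observe that a pixel blocked by all masks cannot be recovered, so the flat signal is identifiable with probability at most $(1-2^{-L})^n$~\cite[Appendix~A]{HL}. This argument uses neither the loss of phase nor any limit on computation. It leads to the following question.
\begin{quote}
\textbf{\textit{Does PhaseLift succeed as soon as every pixel has been illuminated once?}}
\end{quote}

We show that it does, unless the signal is close to a vector with boundedly many nonzero entries. Some exception of this kind is necessary. The statement is an analogue of the theorem that a random graph becomes connected when its last isolated vertex disappears~\cite{BT}. Semidefinite programs are known to reach sharp information-theoretic thresholds in community detection~\cite{HWX}. We are not aware of an earlier hitting time result in phase retrieval.

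The proof must overcome three difficulties. First, the matrix Bernstein inequality gives small errors only when $L/\log n$ is large, whereas here this ratio is prescribed. We prove an operator norm estimate that is effective at any fixed ratio. It draws its strength from the flatness of the signal, which is known to improve scalar concentration for randomized transforms~\cite{CN}. Second, some pixels are seen by a single mask, so the measurement operator is far from its expectation. We measure positivity of the dual certificate against the illumination actually received, and use the rest of the object as a reference wave for these pixels. Third, the golfing schemes of~\cite{Gross,CLS,GKK,HL} spend fresh masks at each step, and we have none to spare. We use a greedy scheme whose residuals depend on so few masks that all possible runs can be controlled at once.

\subsection{Problem Setup}

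\paragraph{CDP Measurements.}
Pixels $j$ and frequencies $k$ range over $\mathbb Z/n\mathbb Z$. Put $f_j(k)=e^{-2\pi\mathrm i jk/n}$ and $Fv=\sum_jv_jf_j$. For a Hermitian matrix $Z$, let $\mA_\ell(Z)$ be the diagonal of $FD_\ell ZD_\ell^*F^*$, viewed as a function of $k$. The data~\eqref{eq:cdp} are then $\mA_\ell(xx^*)$.

\paragraph{Random Mask Model.}
\begin{assumption}\label{ass:mask}
The diagonal entries $d_{\ell,j}$ of $D_1,D_2,\ldots$ are independent copies of a complex random variable $d$ with $q:=\PP(d=0)\in(0,1)$. There is $a_0>0$ such that $a_0\le|d|\le1$ whenever $d\ne0$.
\end{assumption}
The upper bound $1$ is only a normalization. Examples are the erasure ensemble of~\cite{CLS,GKK,HL}, in which $d$ equals $1,0,-1$ with probabilities $\frac14,\frac12,\frac14$, and the binary ensemble $d\in\{0,1\}$ with any $q$. We write $m=\E d$, $\nu=\E|d|^2$, and $\sigma^2=\nu-|m|^2>0$. Mask $\ell$ \emph{illuminates} pixel $j$ if $d_{\ell,j}\neq0$.

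\paragraph{Signal Model.}
\begin{definition}
A nonzero $x\in\C^n$ is \emph{$(s,b)$-incompressible} if deleting its $s$ largest entries leaves a vector of Euclidean norm at least $b\|x\|$.
\end{definition}
The term is borrowed from~\cite{RV2}, but here $s$ will be a constant independent of $n$. For instance, $b=0.1$ asks only that the $s$ brightest pixels carry at most $99\%$ of the energy.

\paragraph{PhaseLift Program.}
We use the feasibility program without a trace constraint~\cite{CL,DH}:
\begin{equation}\label{eq:PL}
 \text{find } Z\succeq0\quad\text{subject to}\quad \mA_\ell(Z)=\mA_\ell(xx^*),\quad 1\le\ell\le L .
\end{equation}
PhaseLift \emph{succeeds} if $xx^*$ is the only feasible point. Let $L_{\rm cov}$ be the least $L$ for which the first $L$ masks illuminate every pixel. Let $L_{\rm id}$ be the least $L$ for which~\eqref{eq:cdp} determines $x$ up to a global phase, and $L_{\rm PL}$ the least $L$ for which PhaseLift succeeds. One always has $L_{\rm cov}\le L_{\rm id}\le L_{\rm PL}$; see Appendix~\ref{ap:lower}.

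\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:mask} holds, and let $b\in(0,1)$ and $\omega\ge1$. There are integers $s$ and $n_0$, depending only on $b$, $\omega$, and the law of $d$, such that the following hold for every $n\ge n_0$ and every fixed $(s,b)$-incompressible $x\in\C^n$.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-1/3}$,
\[
 L_{\rm PL}=L_{\rm id}=L_{\rm cov}.
\]
\item[(b)] For $1\le L\le(1+\omega)\log_{1/q}n$, with $p_L:=1-(1-q^L)^n$,
\[
 p_L\le\PP(\text{PhaseLift fails with $L$ masks})\le(1+n^{-1/3})\,p_L .
\]
\item[(c)] If
\begin{equation}\label{eq:range}
 0.99\log_{1/q}n\le L\le(1+\omega)\log_{1/q}n,
\end{equation}
then with probability at least $1-\sqrt n\,q^L$, every feasible point of~\eqref{eq:PL} satisfies $Z_{ij}=x_i\overline{x_j}$ for all illuminated pixels $i,j$.
\end{enumerate}
\end{theorem}

The following comments place the theorem in context.

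\begin{enumerate}
\item \textbf{Previous Results:}
The guarantees of~\cite{HL,CJWX} hold for every fixed signal and require $L\ge C\log n$ with $C$ large. For incompressible signals, Theorem~\ref{thm:main} replaces this condition by the exact number of masks. It needs neither the signal energy nor a parity condition on $n$. To our knowledge, it is also the first PhaseLift guarantee for independent $0/1$ masks.

\item \textbf{Critical Window:}
If $L=\log_{1/q}n+c$ with $c$ bounded, the success probability is $\exp(-q^c)+o(1)$. For the erasure ensemble, the sampling threshold is thus $n\log_2n+\mathcal O(n)$ intensities.

\item \textbf{Failure Probability:}
Part~(b), applied with $\omega+1$, shows that the least $L$ giving failure probability at most $n^{-\omega}$ is within $1+o(1)$ of $(1+\omega)\log_{1/q}n$. The lower bound $(1+\omega)\log_2n-1$ of~\cite{HL} is therefore sharp up to an additive constant.

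\item \textbf{No Computational Gap:}
By part~(a), exhaustive search does not save a single mask over the convex program. Even an observer who could measure the phases of $FD_\ell x$ would need $L_{\rm cov}$ masks.

\item \textbf{Sparse Signals:}
Parts~(a) and~(b) are false for coordinate signals, regardless of the algorithm; see Appendix~\ref{ap:lower}.
\end{enumerate}

\section{Proofs}

The main task is part~(c), so we fix $L$ in the range~\eqref{eq:range}. In particular, $L\asymp\log n$.

We write $\|\cdot\|$ for Euclidean and operator norms, $P_U$ for the projection onto a set $U$ of coordinates, and $v_U=P_Uv$. For a function of the frequency, $\av f=n^{-1}\sum_kf(k)$ and $\|f\|_{L^p}=\av{|f|^p}^{1/p}$, so that $\|Fv\|_{L^2}=\|v\|$. The circulant matrix $C(\lambda)$ with symbol $\lambda$ is defined by $u^*C(\lambda)v=\av{\lambda\,\overline{Fu}\,Fv}$. It has norm $\|\lambda\|_\infty$, diagonal entries $\av\lambda$, and columns of norm $\|\lambda\|_{L^2}$. The symbol $\avg$ denotes the average over $\ell$.

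Let $S$ index the $s$ largest entries of $x$, and call $y=x_{S^c}$ the \emph{tail}. After rescaling,
\[
 \|y\|=1,\qquad 1\le\|x\|\le1/b,\qquad \|y\|_\infty\le\mu:=1/(b\sqrt s).
\]
Choosing $s$ large makes $\mu$ small. We write $\E_0$, $\Var_0$, and $\Cov_0$ for expectation, variance, and covariance conditional on all mask entries at pixels in $S$, with $\Cov_0(X,X')=\E_0XX'-\E_0X\,\E_0X'$. Put
\[
 \xi_\ell=FD_\ell x,\qquad z_\ell=\E_0\xi_\ell,\qquad\text{so that}\qquad \xi_\ell-z_\ell=F(D_\ell-m)y .
\]
We group the masks in consecutive pairs and denote the partner of $\ell$ by $\ell'$. If $L$ is odd, mask $L+1$ serves only as auxiliary randomness. An average over $\ell\le L$ of a bounded function of $(D_\ell,D_{\ell'})$ is then, up to $\mathcal O(1/L)$, the mean of two averages of $\lceil L/2\rceil$ i.i.d.\ terms.

An event is \emph{rare} if its probability is at most $n^{0.4}q^L$. By~\eqref{eq:range}, every event of probability at most $n^{-1-\omega}$ is rare. A statement holds \emph{typically} if it holds outside a union of $n^{o(1)}$ rare events. It suffices to show that the conclusion of~(c) holds typically.

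Implicit constants may depend on $b$, $\omega$, the law of $d$, and any indicated subscripts, but never on $n$, $s$, or $\mu$. The notation $o(1)$ refers to $n\to\infty$ with the other parameters fixed, uniformly in $x$.

\subsection{Preliminaries}

\subsubsection{Concentration Inequalities}

\begin{lemma}[{\cite[Theorems~1.1 and~3.6]{Tropp}}]\label{lm:tropp}
Let $X_i\succeq0$ be finitely many independent bounded $r\times r$ random matrices, and let $t,\theta>0$. Then
\[
 \PP\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le e^{-\theta t}\tr\exp\Big(\sum\log\E e^{\theta X_i}\Big).
\]
If $\|X_i\|\le R$, the same probability is at most $r\,(e\|\sum\E X_i\|/t)^{t/R}$.
\end{lemma}

\begin{lemma}[{Talagrand; see~\cite[Theorem~2.1.13]{Tao}}]\label{lm:tal}
If $f$ is a convex $1$-Lipschitz function of independent random variables in the unit disc, then $\PP(|f-\E f|\ge t)\le Ce^{-ct^2}$, with absolute constants $C,c>0$.
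\end{lemma}

The next lemma turns a small weak variance into a large exponent of concentration.

\begin{lemma}\label{lm:boost}
For $\eps,R>0$ there is $\eps'>0$ with the following property. Let $X_1,\dots,X_N$, with $N\ge L/3$, be i.i.d.\ in a finite-dimensional normed space, with $\|X_\ell\|\le R$. Suppose that
\[
 \E\|\avg(X_\ell-\E X_\ell)\|\le\eps'\qquad\text{and}\qquad \E|f(X_1)|^2\le\eps'^2
\]
for all linear functionals $f$ of norm one. Then $\PP(\|\avg X_\ell\|>\eps)\le n^{-2-\omega}$. In a Euclidean space, the first hypothesis is automatic for large $n$.
\end{lemma}

\begin{proof}
Let $U=\|\sum(X_\ell-\E X_\ell)\|/(2R)$ and $v=N\eps'^2/(4R^2)+2\E U\lesssim_R\eps'N$. Bousquet's inequality~\cite{Bousquet} gives
\[
 \PP(U\ge\E U+t)\le\exp\big(-\tfrac t2\log(1+t/v)\big).
\]
Take $t=\eps N/(4R)$ and note that $\|\E X_1\|\le\eps'$. As $\eps'\to0$, the exponent becomes an arbitrarily large multiple of $N\gtrsim\log n$. In a Euclidean space, the expectation in the first hypothesis is at most $R/\sqrt N$.
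\end{proof}

\subsubsection{Smooth Symbols}\label{sec:symbols}

Consider one pair of masks $D,D'$, with entries $d_j,d_j'$. In this subsection, unless stated otherwise, $\mu\le1$ is a free parameter and $y$ is any vector vanishing on $S$ with $\|y\|\le2$ and $\|y\|_\infty\le2\mu$. Fix $\Gamma\ge1$. Constants here and in Section~\ref{sec:op} may depend on $\Gamma$.

\begin{definition}
A \emph{smooth symbol} is a random function
\[
 \lambda(k)=g_k\big(F(D-m)y(k),\,F(D'-m)y(k)\big),
\]
where $g_k:\C^2\to\C$ may depend on the entries of $D,D'$ in $S$, and its real partial derivatives of orders $0$ to $3$ are bounded by $\Gamma$. It is \emph{centered} if $\|\E_0\lambda\|_{L^2}\le\Gamma\mu$.
\end{definition}

Let $\lambda^{(j)}$ be the symbol obtained by setting $y_j=0$. Let $t_{1,j},\dots,t_{4,j}$ be $(d_j-m)y_jf_j$, $(d_j'-m)y_jf_j$, and their conjugates. Taylor's formula, with Wirtinger derivatives $\partial_a$, gives
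\begin{equation}\label{eq:taylor}
 \lambda-\lambda^{(j)}=\sum_{a=1}^4t_{a,j}\,\partial_a\lambda+\mathcal O(|y_j|^2)
\end{equation}
uniformly in $k$, and $\partial_a\lambda$ may be replaced by $\partial_a\lambda^{(j)}$. Since $k\mapsto2k$ is at most two-to-one, the entrywise product $vy$ satisfies
\begin{equation}\label{eq:double}
 \|F(vy)(2\,\cdot)\|_{L^2}\lesssim\mu\|v\|.
\end{equation}

\begin{lemma}\label{lm:clt}
Let $\|y\|=1$, let $g_k$ depend only on its first argument, and let $\mathsf g$ be a circular complex Gaussian variable with $\E|\mathsf g|^2=\sigma^2$. Then the function $k\mapsto\E_0\lambda(k)-\E_{\mathsf g}\, g_k(\mathsf g)$ has $L^2$ norm $\mathcal O(\mu)$.
\end{lemma}

\begin{proof}
Replace the summands $(d_j-m)y_jf_j(k)$ one at a time by Gaussians with the same real covariance. The total error is $\mathcal O(\sum|y_j|^3)=\mathcal O(\mu)$. The resulting Gaussian $\mathsf g_k$ has $\E|\mathsf g_k|^2=\sigma^2$ and $\E\mathsf g_k^2=\E(d-m)^2\,F(y^2)(2k)$. Gaussian interpolation and the bound on second derivatives show that replacing $\mathsf g_k$ by $\mathsf g$ costs $\mathcal O(|\E\mathsf g_k^2|)$. Now use~\eqref{eq:double}.
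\end{proof}

Let $\Phi$ and $\Psi$ be diagonal matrices with entries $\phi_j=\phi(d_j,d_j')$ and $\psi_j=\psi(d_j,d'_j)$, where $|\phi|,|\psi|\le\Gamma$. For unit vectors $u,v$, we study the form
\begin{equation}\label{eq:form}
 \mB(u,v)=\av{\lambda\eta\zeta},\qquad \zeta=F\Psi v,\qquad \eta=\overline{F\Phi u}\ \text{ or }\ \eta=F\Phi u .
\end{equation}
In matrix terms, $\mB(u,v)=p^\top Mr$, where $r=\Psi v$, $p=\overline{\Phi u}$ or $\Phi u$, and $M_{ij}=\av{\lambda f_{\mp i}f_j}$. In both cases $M$ is $C(\lambda)$ up to a permutation of rows.

\begin{lemma}\label{lm:cov}
If $u,v\perp y$, then $\Cov_0(\lambda,\zeta)$ and $\Cov_0(\lambda,\eta)$ have $L^2$ norm $\mathcal O(\mu)$, and $\Cov_0(\lambda,\eta\zeta)$ has $L^1$ norm $\mathcal O(\mu)$.
\end{lemma}

\begin{proof}
A superscript $\circ$ denotes subtraction of the conditional mean. Fix $k$, let $X$ be $1$ or $\eta^\circ$, and let $X_j$ be the summand of $X$ belonging to pixel $j$ (zero if $X=1$). Then $|X_j|\lesssim|u_j|$ and $\E_0|X|\lesssim1$. For $j\notin S$, both $\lambda^{(j)}$ and $X-X_j$ are independent of $(d_j,d_j')$. Hence~\eqref{eq:taylor} gives
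\[
 \E_0[\psi_j^\circ\lambda X]=\E[\psi_j^\circ X_j]\,\E_0\lambda+\sum_a\E[\psi_j^\circ t_{a,j}]\,\E_0[X\partial_a\lambda]+\mathcal O(|y_j|^2+|u_jy_j|).
\]
Multiply by $v_jf_j(k)$ and sum over $j\notin S$. The first terms give $\E_0[X\zeta^\circ]\,\E_0\lambda$. The second terms give bounded multiples of $\sum v_j\overline{y_j}=0$ and of $F(vy)(2k)$. The errors sum to $\mathcal O(\mu)$. By~\eqref{eq:double}, both $\Cov_0(\lambda,\zeta)$ and $\Cov_0(\lambda,\eta^\circ\zeta^\circ)$ are $\mathcal O(\mu)$ in $L^2$. The same argument, conjugated if necessary, applies to $\Cov_0(\lambda,\eta)$. Finally, apply Cauchy--Schwarz to
\[
 \Cov_0(\lambda,\eta\zeta)=\Cov_0(\lambda,\eta^\circ\zeta^\circ)+\E_0\eta\,\Cov_0(\lambda,\zeta)+\E_0\zeta\,\Cov_0(\lambda,\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:var}
\begin{enumerate}
\item[(i)] If $\lambda$ is centered, then $\E_0|M_{ij}|^2\lesssim\mu^2$ and $\Var_0(p^\top M)_j\lesssim\mu^2$ for all $i,j$. If also $\E\psi=0$ and $u,v\perp y$, then $\E|\mB(u,v)|^2\lesssim\mu^2$.
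\item[(ii)] Let $y$ be the tail of $x$, $\xi=FDx$, and $z=\E_0\xi$. If $g_k\equiv0$ whenever $|z(k)|>\Gamma$, then $\Var_0\av{\lambda\eta\xi}\lesssim\mu^2+\|\E_0[\lambda\xi]\|_{L^2}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums run over $j\notin S$. Let $\mK=\{k:g_k\not\equiv0\}$. By~\eqref{eq:taylor} and Parseval's identity, every function $\Theta$ satisfies
\begin{equation}\label{eq:pars}
 \sum_j\big|\av{(\lambda-\lambda^{(j)})\Theta}\big|^2\lesssim\mu^2\|\ind_\mK\Theta\|_{L^2}^2 .
\end{equation}
The Efron--Stein inequality states that $\Var_0X\le\sum_j\E_0|X-X^{(j)}|^2$ whenever $X^{(j)}$ does not depend on $(d_j,d_j')$. Removing pixel $j$ from $p$, $r$, and $\lambda$ changes $p^\top Mr$ by
\[
 p^\top(M-M^{(j)})r+p_j(M^{(j)}r)_j+r_j(p^\top M^{(j)})_j-p_jr_jM^{(j)}_{jj},
\]
and $\|M-M^{(j)}\|\lesssim\mu$. Treating $M_{ii'}$ and $(Mr)_i$ in the same way and using~\eqref{eq:pars}, we obtain
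\begin{align}
 \Var_0M_{ii'}&\lesssim\mu^2,\qquad\quad \Var_0(Mr)_i\lesssim\mu^2+\sum_j|v_j|^2\,\E_0|M_{ij}|^2,\label{eq:V12}\\
 \Var_0\mB(u,v)&\lesssim\mu^2+\mu^2\,\E_0\|\ind_\mK\eta\zeta\|_{L^2}^2\notag\\
 &\quad+\sum_j\E_0\Big[|u_j|^2|(Mr)_j|^2+|v_j|^2|(p^\top M)_j|^2+|u_jv_j|^2|M_{jj}|^2\Big],\label{eq:V3}
\end{align}
together with the analogue of~\eqref{eq:V12} for $p^\top M$.

(i) Since $|\E_0M_{ij}|\le\|\E_0\lambda\|_{L^2}$, the first two claims follow from~\eqref{eq:V12}. If $u,v\perp y$, Lemma~\ref{lm:cov} gives $|\E_0(Mr)_j|\le\|\E_0[\lambda\zeta]\|_{L^1}\lesssim\mu$, and likewise $|\E_0(p^\top M)_j|\lesssim\mu$. It also gives $|\E_0\mB(u,v)|\lesssim\mu+\mu\|\E_0[\eta\zeta]\|_{L^2}$. By~\eqref{eq:V3}, $\E|\mB(u,v)|^2\lesssim\mu^2(1+\E\|\eta\zeta\|_{L^2}^2)$. The last expectation is $\mathcal O(1)$, because $\E|\zeta(k)|^4\lesssim1$ when $\E\psi=0$, and $(\E|\eta(k)|^4)^{1/2}\lesssim1+|Fu(k)|^2$.

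(ii) Take $r=Dx$, so that $|v_j|=|y_j|\lesssim\mu$ in all sums. The last two sums in~\eqref{eq:V3} are then $\mathcal O(\mu^2)$, and so is $\Var_0(Mr)_j$. Also $|\E_0(Mr)_j|\le\|\E_0[\lambda\xi]\|_{L^2}$. Finally, $\E_0|\xi(k)|^4\lesssim1$ on $\mK$ and $(\E_0|\eta|^4)^{1/2}\lesssim1+|\E_0\eta|^2$, whence $\E_0\|\ind_\mK\eta\xi\|_{L^2}^2\lesssim1$.
\end{proof}

\subsection{Operator Norm Estimate}\label{sec:op}

The following proposition replaces the matrix Bernstein inequality. Its error $\eps$ can be made arbitrarily small without increasing $L/\log n$.

\begin{proposition}\label{prop:op}
For every $\eps>0$ and $\Gamma\ge1$ there is $\mu_0>0$, independent of $S$, such that the following holds for $0<\mu\le\mu_0$ and $n$ large in terms of $\eps,\Gamma,\mu,|S|$. Let $y$ vanish on $S$, with $\|y\|\le1$ and $\|y\|_\infty\le\mu$; the case $y=0$ is allowed. Let $\mB_1,\dots,\mB_N$, with $N\ge L/3$, be independent copies of a form~\eqref{eq:form} with $\lambda$ centered and $\E\psi=0$. Then, with probability at least $1-n^{-2-\omega}$,
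\[
 |\avg\mB_\ell(u,v)|\le\eps\qquad\text{for all unit vectors }u,v\perp y .
\]
\end{proposition}

\begin{proof}
After conjugating $\phi$ if necessary, the matrix of the form is $\Xi=\Phi M\Psi$, and $\|\Xi\|\lesssim1$. By Lemmas~\ref{lm:boost} and~\ref{lm:var}(i), it suffices to show that $\E\|\avg(\Xi_\ell-\E\Xi_\ell)\|$ can be made arbitrarily small.

\textbf{Step 1. Random Deletion.}
Fix $\rho\in(0,\frac12]$. Let $I$ contain each pixel of $S^c$ independently with probability $\rho$; the same $I$ is used for all $\ell$. Let $\tilde\lambda^I$ be obtained from $\lambda$ by replacing $y$ with $y^I=y_{I^c}/(1-\rho)$, and put
\[
 \lambda^I=\tilde\lambda^I-\E_0\tilde\lambda^I+\E_0\lambda .
\]
This is a centered smooth symbol for $y^I$, with constant $3\Gamma$, and it does not depend on the mask entries in $I$. Let $M^I$ be its matrix.

For fixed masks and $k$, the variable $F(D-m)y^I(k)$ has mean $F(D-m)y(k)$ and variance $\mathcal O(\rho)$ with respect to $I$. Hence $\|M-\E_IM^I\|\lesssim\sqrt\rho$. For $j\notin S$, the $j$-th column of $\rho^{-1}\E_I[M^IP_I]$ is $\E_IM^{I\cup\{j\}}e_j$, which is within $\mathcal O(|y_j|)$ of $\E_IM^Ie_j$. Therefore
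\[
 \Xi=\rho^{-1}\E_I[\Phi M^I\Psi P_I]+H+\mathcal O(\sqrt\rho),\qquad\|H\|_F\lesssim1+\sqrt{|S|},
\]
where the last error is in operator norm. The average of the independent matrices $H_\ell-\E H_\ell$ has expected Frobenius norm $o(1)$. Thus
\begin{equation}\label{eq:step1}
 \E\|\avg(\Xi_\ell-\E\Xi_\ell)\|\le\frac2\rho\max_I\E\|\avg\Phi_\ell M^I_\ell\Psi_\ell P_I\|+\mathcal O(\sqrt\rho)+o(1).
\end{equation}
Fix $I$ and $t>0$, and drop the superscript $I$. We show that the expectation on the right is $\mathcal O(t)+o(1)$ for small $\mu$. All matrices involved have bounded norm, so events of probability $o(1)$ may be ignored.

\textbf{Step 2. Decoupling.}
The diagonal part has norm $\lesssim\max_j\avg|(M_\ell)_{jj}|$. By Lemma~\ref{lm:var}(i) and the scalar case of Lemma~\ref{lm:tropp}, this maximum exceeds $t$ with probability at most $n(C\mu/t)^{ctN}$, which is $o(1)$ for small $\mu$.

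The off-diagonal part of any matrix $A$ equals $4\E_U[P_{U^c}AP_U]$, where $U$ is a uniformly random set of pixels, as in~\cite{BTz}. It thus suffices to bound, for fixed $U$, the matrix $X$ with columns
\[
 X_j=\avg\psi_{\ell,j}v_{\ell,j},\qquad v_{\ell,j}=P_{U^c}\Phi_\ell M_\ell e_j,\qquad j\in I\cap U .
\]
The centered variables $\psi_{\ell,j}$, $j\in I\cap U$, are independent of each other and of all the vectors $v_{\ell,j}$. Moreover,
\begin{equation}\label{eq:frame}
 \Big\|\sum_jv_{\ell,j}v_{\ell,j}^*\Big\|\lesssim1\qquad\text{for each }\ell.
\end{equation}

\textbf{Step 3. Near Orthogonality.}
Write $\E_0[\Phi M]=\E_0\Phi\,\E_0M+\Delta$. The columns of $\E_0M$ have norm $\mathcal O(\mu)$. Row $i$ of $\Delta$ is row $i$ of $\E_0[(\phi_i-\E_0\phi_i)(M-M^{(i)})]$, so it has norm $\mathcal O(|y_i|)$. Hence $\|\Delta\|_F\lesssim1$. With Lemma~\ref{lm:var}(i), this gives
\[
 \|\E v_{\ell,j}v_{\ell,j}^*\|\lesssim\mu^2+\E\|\Delta e_j\|^2 .
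\]
Only $\mathcal O(\mu^{-2})$ indices have $\E\|\Delta e_j\|^2>\mu^2$. Since $\E\|X_j\|^2\lesssim1/N$, we may discard these columns at a cost of $o(1)$. Fix $\gamma>0$. By Lemma~\ref{lm:tropp}, all remaining indices satisfy
\begin{equation}\label{eq:gram}
 \Big\|\sum_\ell v_{\ell,j}v_{\ell,j}^*\Big\|\le\gamma N,
\end{equation}
except with probability $n^2(C\mu^2/\gamma)^{c\gamma N}$. This is $o(1)$ for small $\mu$.

\textbf{Step 4. Summation over Columns.}
Condition on vectors $v_{\ell,j}$ satisfying~\eqref{eq:gram}, and fix $\tau\ge1$. The variable $\sqrt N\|X_j\|$ has mean $\mathcal O(1)$ and is a convex $\sqrt\gamma$-Lipschitz function of $(\psi_{\ell,j})_\ell$. By Lemma~\ref{lm:tal}, $\E\exp(2\tau N\|X_j\|^2)\lesssim_\tau1$ provided that $\gamma\le c/\tau$. Put $\theta=\tau N$. We have $e^{\theta X_jX_j^*}\preceq \mathrm{Id}+\theta e^{\theta\|X_j\|^2}X_jX_j^*$, and $(\E|w^*X_j|^4)^{1/2}\lesssim N^{-2}\sum_\ell|w^*v_{\ell,j}|^2$ for every $w$. Cauchy--Schwarz therefore gives
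\[
 \log\E e^{\theta X_jX_j^*}\preceq\E e^{\theta X_jX_j^*}-\mathrm{Id}\preceq C_\tau\avg v_{\ell,j}v_{\ell,j}^* .
\]
Summing over $j$ with~\eqref{eq:frame} and applying Lemma~\ref{lm:tropp}, we get
\[
 \PP(\|X\|\ge t)\le n\exp(-\tau Nt^2+C_\tau'),
\]
which is $o(1)$ for large $\tau$. Choosing $\rho$, $t$, $\tau$, $\gamma$, and $\mu_0$, in this order, makes~\eqref{eq:step1} as small as required.
\end{proof}

From now on $y$ is the tail of $x$. We shall use parameters
\[
 \delta,\qquad\eps_1,\qquad1/K,\qquad\eps,\qquad\mu,\qquad1/n,
\]
each chosen sufficiently small in terms of those before it.

\subsection{Rarely Illuminated Pixels}

Let $B$ be the set of pixels illuminated by fewer than $\delta L$ of the $L$ masks, and let $G$ be its complement. Put
\[
 W=\avg D_\ell^*D_\ell,\qquad\|v\|_W^2=v^*Wv,\qquad\delta_0=a_0^2\delta,
\]
so that $\|v\|_W^2\ge\delta_0\|v_G\|^2$.

Let $\Sigma$ be a fixed set of at most $3\sqrt L$ masks. Then $B$ is contained in the set $B_\Sigma$ of pixels illuminated by fewer than $\delta L$ masks outside $\Sigma$. This set is independent of the masks in $\Sigma$. It contains each pixel independently, with probability at most
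\[
 q^{L-3\sqrt L-\delta L}\sum_{i\le\delta L}\binom Li\le\beta:=n^{0.01}q^L
\]
for small $\delta$. By~\eqref{eq:range}, $n\beta\le n^{0.02}$. Events of probability at most $\beta n^{0.3}$ are rare.

We regard a real-linear operator on $\C^n$ as an $n\times n$ array of real $2\times2$ blocks. Its off-diagonal part is obtained by deleting the diagonal blocks.

\begin{lemma}\label{lm:dim}
Let a vector $v$ and a real-linear operator $R$ be determined by the masks in $\Sigma$. Outside a rare event, $\|v_B\|\le n^{-0.1}\|v\|$, and the off-diagonal part of $P_BRP_B$ has norm at most $n^{-0.1}\|R\|$.
\end{lemma}

\begin{proof}
Condition on the masks in $\Sigma$. Then $\E\|v_{B_\Sigma}\|^2\le\beta\|v\|^2$. The off-diagonal part of $P_{B_\Sigma}RP_{B_\Sigma}$ has expected squared Frobenius norm at most $2n\beta^2\|R\|^2$. Apply Markov's inequality.
\end{proof}

In particular, typically $\|y_B\|\le\|x_B\|=o(1)$. The next lemma shows that the pixels of $B$ can be treated one at a time.

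\begin{lemma}\label{lm:cross}
Let $R_\ell$ be real-linear operators determined by $(D_\ell,D_{\ell'})$, with $\|R_\ell\|\le\Gamma$. Typically the following holds for every set $\mL$ of masks and every $\kappa>0$. If $R=\frac1L\sum_{\ell\in\mL}R_\ell D_\ell$ satisfies $\|R(ce_j)\|\le\kappa|c|$ for all $j\in B$ and $c\in\C$, then every $a$ supported on $B$ satisfies
\[
 \|Ra\|^2\le\Big(\frac{\Gamma\kappa}{a_0}+\Gamma^2n^{-0.1}\Big)\frac1L\sum_{\ell\in\mL}\|D_\ell a\|^2 .
\]
\end{lemma}

\begin{proof}
Expand $\|\sum_jR(a_je_j)\|^2$. Apply Lemma~\ref{lm:dim} to the $L^2$ products of the real adjoint of one $R_\ell$ with another. The terms with distinct pixels then contribute at most $\Gamma^2n^{-0.1}(\frac1L\sum_{\mL}\|D_\ell a\|)^2$. For the remaining terms,
\[
 \|R(a_je_j)\|^2\le\kappa|a_j|\cdot\frac\Gamma L\sum_{\ell\in\mL}|d_{\ell,j}a_j|\le\frac{\Gamma\kappa}{a_0L}\sum_{\ell\in\mL}|d_{\ell,j}a_j|^2 .\qedhere
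\]
\end{proof}

We now show that one exposure controls all the pixels of $B$ that it illuminates.

\begin{lemma}\label{lm:single}
There is $c_0>0$, depending only on the law of $d$, such that typically:
\begin{enumerate}
\item[(i)] $\|\xi_\ell\|_{L^1}\ge c_0$ for all but at most $\eps L$ masks;
\item[(ii)] $\|D_\ell x\|\lesssim\log n\,\|\xi_\ell\|_{L^1}$ for every $\ell$;
\item[(iii)] $\|\re(\overline{\xi_\ell}\,Fa)\|_{L^1}\gtrsim\|\xi_\ell\|_{L^1}\|a\|$ for every $\ell$ and every $a$ supported on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $\ell$. Fix a set $U$ with $x_U\neq0$, and condition on the mask outside $U$. Then $\xi(k)$ is a constant plus a centered variable $X$ with $\E|X|^2=\sigma^2\|x_U\|^2$ and $\E|X|^4\lesssim\|x_U\|^4$. Hence $\E|\xi(k)|\ge\frac12\E|X|\ge2c_0\|x_U\|$ for a suitable $c_0$. The function $\|\xi\|_{L^1}$ is convex and $\|x_U\|_\infty$-Lipschitz in the entries on $U$. Lemma~\ref{lm:tal} gives
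\begin{equation}\label{eq:L1}
 \PP\big(\|\xi\|_{L^1}<c_0\|x_U\|\big)\le C\exp\big(-c\|x_U\|^2/\|x_U\|_\infty^2\big).
\end{equation}

(i) Take $U=S^c$. The claim fails with probability at most $2^L(Ce^{-c/\mu^2})^{\eps L}$, which is a rare event for small $\mu$.

(ii) Let $U^c$ index the $\lceil\log^2n\rceil$ largest entries of $x$. Outside a rare event, the mask illuminates one of them, and then $\|\xi\|_{L^1}\ge\|Dx\|_\infty\ge a_0\|x_U\|_\infty$. Also $\|Dx\|\lesssim\log n\,\|Dx\|_\infty+\|x_U\|$. This proves the claim if $\|x_U\|\le\log n\,\|x_U\|_\infty$. Otherwise use~\eqref{eq:L1}.

(iii) Condition on the mask, and assume that (ii) holds and $\xi\ne0$. Put $w=|\xi|/\|\xi\|_{L^1}$, so that $\av w=1$ and $\|w\|_{L^2}\lesssim\log n$. Write $\bar\xi=|\xi|\chi$ with $|\chi|=1$. Consider
\[
 \sum_{i\ne j}|\av{wf_{j-i}}|^2+\sum_{i,j}|\av{w\chi^2f_{i+j}}|^2+\sum_{\{i,i'\}\ne\{j,j'\}}|\av{wf_{j+j'-i-i'}}|^2,
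\]
where all indices lie in $B_{\{\ell\}}$ and the braces denote multisets. Fix a pattern of coincidences among the indices, with $r\le4$ distinct values. One of these values occurs in the subscript of $f$ with coefficient $\pm1$ or $\pm2$. By Parseval's identity, the pattern contributes at most $2\beta^rn^{r-1}\|w\|_{L^2}^2$ to the expectation. The expectation is thus at most $\beta n^{0.07}$, and the sum is at most $n^{-0.2}$ outside a rare event.

Let $a$ be a unit vector supported on $B$, and put $X=\re(\chi Fa)$. Expanding and using Cauchy--Schwarz, we find
\[
 \av{wX^2}=\tfrac12\av{w|Fa|^2}+\tfrac12\re\av{w\chi^2(Fa)^2}=\tfrac12+o(1),\qquad\av{wX^4}\le\av{w|Fa|^4}\le2+o(1).
\]
H\"older's inequality gives $\av{w|X|}\ge\av{wX^2}^{3/2}\av{wX^4}^{-1/2}\gtrsim1$.
\end{proof}

\subsection{Dual Certificate}

The conditional mean $z_\ell$ can be large at some frequencies, for example at the central peak produced by a binary mask. We exclude these frequencies by setting
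\[
 \mK_\ell=\{k:|z_\ell(k)|\le K,\ |z_{\ell'}(k)|\le K\},\qquad\Pi_\ell=C(\ind_{\mK_\ell^c}).
\]
Since $\|z_\ell\|_{L^2}\le1/b$, the set $\mK_\ell^c$ has density at most $2/(bK)^2$. Let $\tD_\ell$ be obtained from $D_\ell$ by replacing each zero diagonal entry with $-m/q$. Then
\[
 \E\tD_\ell=0,\qquad\|\tD_\ell\|\le1/q,\qquad D_\ell^*\tD_\ell=D_\ell^*D_\ell .
\]

\begin{lemma}\label{lm:excl}
Typically $\|\Pi_\ell P_B\|\le\eps_1$ for all $\ell$, and
\[
 \|\avg D_\ell^*\Pi_\ell\tD_\ell\|\le\eps_1,\qquad\avg D_\ell^*\Pi_\ell D_\ell\preceq\frac{|m|^2}\nu W+\eps_1\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
The diagonal entries of the projection $\Pi_\ell$ are at most $2/(bK)^2$, so the first claim follows from Lemma~\ref{lm:dim}. The symbol $\ind_{\mK_\ell^c}$ depends only on mask entries in $S$. Hence Proposition~\ref{prop:op} applies to it, with $0$ in place of $y$ and $\sqrt2/(bK)$ in place of $\mu$. Given $\kappa>0$, for large $K$ we typically have
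\[
 \|\avg D_\ell^*\Pi_\ell\tD_\ell\|,\quad\|\avg D_\ell^*\Pi_\ell(D_\ell-m)\|,\quad\|\avg\Pi_\ell(D_\ell-m)\|\ \le\ \kappa .
\]
The last two bounds give $\avg D_\ell^*\Pi_\ell D_\ell\preceq|m|^2\avg\Pi_\ell+2\kappa\,\mathrm{Id}$.

Now fix $\ell$ and condition on its pair. Apply the proposition to the other pairs, with the fixed symbol $\ind_{\mK_\ell^c}$, $\phi=1$, and $\psi=|d|^2-\nu$. Typically $\|\Pi_\ell(W-\nu)\|\le\kappa$ for all $\ell$. Then $W-\nu$ is within $2\kappa$ of
\[
 (\mathrm{Id}-\Pi_\ell)(W-\nu)(\mathrm{Id}-\Pi_\ell)\succeq-\nu(\mathrm{Id}-\Pi_\ell),
\]
so $\nu\Pi_\ell\preceq W+2\kappa\,\mathrm{Id}$. Take $\kappa=\eps_1/4$.
\end{proof}

On the remaining frequencies we remove the shift $z_\ell$ by a Gaussian likelihood ratio,
\[
 \varrho_\ell=\ind_{\mK_\ell}\exp\big((|\xi_\ell-z_\ell|^2-|\xi_\ell|^2)/\sigma^2\big).
\]
For $g\in C_c^\infty(\C)$, the function $\varrho_\ell\,g(\xi_\ell)$ is a smooth symbol, with $\Gamma$ depending on $K$ and $g$. Lemma~\ref{lm:clt} and a change of variables give
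\begin{equation}\label{eq:tilt}
 \big\|\E_0[\varrho_\ell\,g(\xi_\ell)]-\ind_{\mK_\ell}\E g(\mathsf g)\big\|_{L^2}\lesssim_{K,g}\mu .
\end{equation}
Fix real radial functions $g_1,g_2\in C_c^\infty(\C)$ with
\[
 \E g_1(\mathsf g)=1,\qquad\E g_1(\mathsf g)|\mathsf g|^2=0,\qquad\E g_2(\mathsf g)|\mathsf g|^2=1 .
\]
Define
\[
 \gamma_\ell=\varrho_\ell\,g_1(\xi_\ell)-\varrho_{\ell'}g_1(\xi_{\ell'}),\qquad\lambda_\ell=\ind_{\mK_\ell}+\gamma_\ell-\av{\gamma_\ell},\qquad Y=\avg D_\ell^*C(\lambda_\ell)D_\ell .
\]
Certificates with bounded coefficients go back to~\cite{CL} for Gaussian measurements, and differences of two patterns appear in~\cite{Mroueh} for another purpose. Here the relation $\gamma_{\ell'}=-\gamma_\ell$ cancels the mean of the masks.

\begin{proposition}\label{prop:cert}
Put $c_1=\sigma^2/(4\nu)$. Typically $\|Yx\|\lesssim_K\eps$, and
\[
 v^*Yv\ge c_1\|v\|_W^2\qquad\text{whenever }v_G\perp y .
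\]
\end{proposition}

\begin{proof}
By~\eqref{eq:tilt}, $\gamma_\ell$ is centered. Lemma~\ref{lm:var}(i) gives $\E|\av{\gamma_\ell}|^2\lesssim_K\mu^2$, so typically $\avg|\av{\gamma_\ell}|\le\eps$ by Lemma~\ref{lm:boost}.

\textbf{Step 1. The Vector $Yx$.}
Drop the index $\ell$, and put $\lambda=\ind_\mK+\gamma$. By Lemma~\ref{lm:boost} and the preceding bound, it suffices to prove that $\E|\av{\lambda\eta\xi}|^2\lesssim_K\mu^2$ for $\eta=\overline{FDw}$ and every unit vector $w$.

Write $\lambda=\varrho g_1(\xi)+\lambda'$. The symbol $\lambda'=\ind_\mK-\varrho'g_1(\xi')$ is centered, supported on $\mK$, and conditionally independent of $D$. Since $g_1$ is radial, $\varrho g_1(\xi)\xi$ is centered as well. Hence $\|\E_0[\lambda\xi]\|_{L^2}\lesssim_K\mu$, and Lemma~\ref{lm:var}(ii) bounds the conditional variance.

The contribution of $\lambda'$ to the conditional mean is $\av{\E_0\lambda'\,\E_0[\eta\xi]}=\mathcal O_K(\mu)$, because $|\E_0[\eta\xi]|^2\le(K^2+1)\E_0|\eta|^2$ on $\mK$. For the other contribution, write $w=cx+u$ with $c=y^*w$ and $u\perp y$. The part $cx$ gives $\bar c\,\av{\E_0[\varrho g_1(\xi)|\xi|^2]}$, which is $\mathcal O_K(\mu)$ by~\eqref{eq:tilt}. The part $u$ gives $\mathcal O_K(\mu)$ by Lemma~\ref{lm:cov}, applied to the centered symbol $\varrho g_1(\xi)\xi$.

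\textbf{Step 2. Positivity.}
We have
\[
 Y=W-\avg D_\ell^*\Pi_\ell D_\ell+Y_1,\qquad Y_1=\avg D_\ell^*C(\gamma_\ell-\av{\gamma_\ell})D_\ell .
\]
Since $|m|^2/\nu=1-4c_1$, Lemma~\ref{lm:excl} gives, for small $\eps_1$,
\[
 \big(\avg\|\Pi_\ell D_\ell v\|^2\big)^{1/2}\le(1-4c_1+\eps_1/\delta_0)^{1/2}\|v_G\|_W+\eps_1\|v_B\|_W\le(1-2c_1)^{1/2}\|v\|_W .
\]
It remains to show that $|v^*Y_1v|\le c_1\|v\|_W^2$.

Let $Q=\mathrm{Id}-yy^*$. For one pair, $D^*C(\gamma)D-D'^*C(\gamma)D'$ is the Hermitian part of $(D+D')^*C(\gamma)(D-D')$, and $D-D'$ has mean zero. Proposition~\ref{prop:op} shows that typically $\|QY_1Q\|\lesssim\eps$. Hence $|v_G^*Y_1v_G|\lesssim\eps\|v\|_W^2$.

Next, $\|QY_1e_j\|\lesssim_K\eps+\mu$ for every $j$. Lemma~\ref{lm:cross} gives $\|QY_1v_B\|\lesssim_K\sqrt\eps\,\|v_B\|_W$, so $|v_G^*Y_1v_B|\lesssim_K\sqrt\eps\,\|v\|_W^2$.

Finally, $C(\gamma_\ell-\av{\gamma_\ell})$ has zero diagonal, so $|v_B^*Y_1v_B|\lesssim_Kn^{-0.1}\|v_B\|_W^2$ by Lemma~\ref{lm:dim}. For small $\eps$, these three bounds prove the claim.
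\end{proof}

\subsection{Robust Injectivity}

The linearized measurements and their average size are
\[
 A_\ell h=\re(\overline{\xi_\ell}\,FD_\ell h),\qquad t(h)=\avg\|A_\ell h\|_{L^1}.
\]
Note that $\|A_\ell h\|_{L^1}\le\|h\|/b$ and $A_\ell(\mathrm ix)=0$. We bound $t(h)$ from below by testing against
\[
 T_\ell(\alpha,u)=\alpha+2\varrho_\ell\,g_2(\xi_\ell)\re(\overline{\xi_\ell}\,F\tD_\ell u),\qquad\alpha\in\R,\quad u\perp y .
\]
Let $\alpha^2+\|u\|^2\le1$ and $\Lambda\ge1$. Because $g_2$ has compact support, $|\av{A_\ell h\cdot T_\ell(\alpha,u)}|\lesssim_K\|D_\ell h\|$, and
\begin{equation}\label{eq:trunc}
 |\av{A_\ell h\cdot T_\ell(\alpha,u)}|\lesssim_K\Lambda\|A_\ell h\|_{L^1}+\|D_\ell h\|\,\big\|F\tD_\ell u\,\ind_{\{|F\tD_\ell u|>\Lambda\}}\big\|_{L^2}.
\end{equation}

By~\eqref{eq:tilt}, the symbols $\chi_{\ell}=\varrho_\ell g_2(\xi_\ell)|\xi_\ell|^2-\ind_{\mK_\ell}$ and $\tilde\chi_{\ell}=\varrho_\ell g_2(\xi_\ell)\overline{\xi_\ell}^{\,2}$ are centered. Define real-linear maps $R_\ell:\C^n\to y^\perp$, of norm $\mathcal O_K(1)$, by
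\[
 \re(u^*R_\ell a)=\re\av{(\chi_\ell\overline{Fa}+\tilde\chi_\ell Fa)\,F\tD_\ell u},\qquad u\perp y .
\]
The identities $2\re a\re a'=\re(\bar aa'+aa')$ and $D_\ell^*\tD_\ell=D_\ell^*D_\ell$ give
\begin{equation}\label{eq:ident}
 \av{A_\ell h\cdot T_\ell(\alpha,u)}=\re\big[(D_\ell h)^*D_\ell(\alpha x+u)-(D_\ell h)^*\Pi_\ell\tD_\ell u+u^*R_\ell D_\ell h\big].
\end{equation}
By Proposition~\ref{prop:op}, typically
\begin{equation}\label{eq:R}
 \|\avg R_\ell D_\ell h\|\le\eps\|h\|\qquad\text{for all }h\perp y .
\end{equation}

\begin{lemma}\label{lm:coer}
Typically, for all $\alpha\in\R$ and $u\perp y$ with $\alpha^2+\|u\|^2=1$ and $\|u_B\|\le\frac12$,
\[
 \avg\av{A_\ell(\alpha x+u)\cdot T_\ell(\alpha,u)}\ge\delta_0/10 .
\]
\end{lemma}

\begin{proof}
We have $\av{A_\ell x\cdot T_\ell(0,u)}=2\re\av{\lambda\,\overline{F\tD_\ell u}\,\xi_\ell}$ with $\lambda=\varrho_\ell g_2(\xi_\ell)|\xi_\ell|^2$. The symbol $\lambda\xi_\ell$ is smooth and centered. Lemma~\ref{lm:cov} bounds the conditional mean of this expression by $\mathcal O_K(\mu)$, and Lemma~\ref{lm:var}(ii) bounds its conditional variance by $\mathcal O_K(\mu^2)$. By Lemma~\ref{lm:boost} in the Euclidean space $y^\perp$, typically $|\avg\av{A_\ell x\cdot T_\ell(0,u)}|\le\eps\|u\|$ for all $u\perp y$.

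Also $\avg\av{A_\ell x}=\|x\|_W^2$. Use~\eqref{eq:ident} with $h=u$, together with Lemma~\ref{lm:excl} and~\eqref{eq:R}. The average in the statement is at least
\[
 \alpha^2\|x\|_W^2+\alpha\re(u^*Wx)+\|u\|_W^2-\eps_1-2\eps\ge\tfrac12\big(\alpha^2\|x\|_W^2+\|u\|_W^2\big)-\eps_1-2\eps .
\]
Since $\|x_G\|^2\ge\frac12$ and $\alpha^2+\|u_G\|^2\ge\frac34$, this is at least $\frac3{16}\delta_0-\eps_1-2\eps$.
\end{proof}

The next estimate loses a power of $\log n$. It discards a small, adaptively chosen set of frequencies, an idea used for coded diffraction in~\cite{CJWX}.

\begin{proposition}\label{prop:inj}
Typically, every $h=\alpha x+u$ with $\alpha\in\R$ and $u_G\perp y$ satisfies
\[
 |\alpha|+\|u_G\|+\max_\ell\|\xi_\ell\|_{L^1}\|D_\ell u_B\|\lesssim_K t(h)\log^3n .
\]
\end{proposition}

\begin{proof}
Put $h_0=\alpha x+u_G$. Since $A_\ell u_B=A_\ell h-A_\ell h_0$, Lemma~\ref{lm:single}(iii) gives
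\begin{equation}\label{eq:uB}
 \|\xi_\ell\|_{L^1}\|D_\ell u_B\|\lesssim Lt(h)+|\alpha|+\|u_G\| .
\end{equation}
It therefore suffices to assume that $\alpha^2+\|u_G\|^2=1$ and $Lt(h)\le1$, and to prove that $t(h)\gtrsim_K\log^{-3}n$.

Let $\mL=\{\ell\le L:\|\xi_\ell\|_{L^1}\ge c_0\}$ and $T_\ell=T_\ell(\alpha,u_G)$. By~\eqref{eq:uB}, $\|D_\ell u_B\|\lesssim1$ for $\ell\in\mL$, with a constant independent of $K$. Lemmas~\ref{lm:coer} and~\ref{lm:single}(i) give
\[
 \frac1L\sum_{\ell\in\mL}\av{A_\ell h_0\cdot T_\ell}\ge\frac{\delta_0}{10}-\mathcal O_K(\eps).
\]
We estimate $\frac1L\sum_{\ell\in\mL}\av{A_\ell u_B\cdot T_\ell}$ through the three terms of~\eqref{eq:ident}. The first is $\mathcal O(\|x_B\|)=o(1)$, because $u_B$ and $u_G$ have disjoint supports. The second is $\mathcal O(\eps_1)$, because $\|\Pi_\ell P_B\|\le\eps_1$. For the third, \eqref{eq:R}, the bound $\|y\|_\infty\le\mu$, and Lemma~\ref{lm:single}(i) show that the hypothesis of Lemma~\ref{lm:cross} holds with $\kappa\lesssim_K\eps$. The third term is thus $\mathcal O_K(\sqrt\eps)$. Altogether,
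\[
 \frac1L\sum_{\ell\in\mL}\av{A_\ell h\cdot T_\ell}\ge\frac{\delta_0}{20}.
\]
On the other hand, $\|D_\ell h\|\lesssim1$ for $\ell\in\mL$. By~\eqref{eq:trunc} with $\Lambda=\log^3n$ and Lemma~\ref{lm:RV} in Appendix~\ref{ap:RV}, the left side is at most $C_K\,t(h)\log^3n+o(1)$.
\end{proof}

\subsection{Golfing Construction}

The residual $Yx$ is bounded only by a small constant, which cannot absorb the loss in Proposition~\ref{prop:inj}. We reduce it further using the same masks. The construction combines Maurey's sampling argument~\cite{Pisier} with matching pursuit~\cite{MZ}. The union bound is of the kind used in sample compression~\cite{LW}.

\begin{proposition}\label{prop:golf}
Typically, every $h=\alpha x+u$ with $\alpha\in\R$ and $u_G\perp y$ satisfies
\[
 |\re(h^*Yx)|\lesssim_K\eps\,t(h).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. Possible Residuals.}
For a real function $\varphi$, put $A_\ell^*\varphi=D_\ell^*C(\varphi)D_\ell x$. Then $\re(h^*A_\ell^*\varphi)=\av{\varphi A_\ell h}$ and $\|A_\ell^*\varphi\|\le\|\varphi\|_\infty/b$. Also, $x^*A_\ell^*\varphi$ is real.

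Let $J=\lfloor\sqrt L\rfloor$. An \emph{initial residual} is a vector $r_0=\frac1J\sum_{i=1}^JA_{\ell_i}^*\lambda_{\ell_i}$ with arbitrary $\ell_1,\dots,\ell_J\le L$. A \emph{step with mask $\ell$} replaces $r$ by
\[
 r^+=r-b^2\|A_\ell r\|_{L^1}\,A_\ell^*\operatorname{sgn}(A_\ell r).
\]
Expanding the square gives
\begin{equation}\label{eq:contract}
 \|r^+\|^2\le\|r\|^2-b^2\|A_\ell r\|_{L^1}^2 .
\end{equation}
Consider all residuals obtained from an initial residual by at most $J$ steps. They are indexed by at most $(J+1)L^{2J}=n^{o(1)}$ deterministic sequences of masks. Each is determined by at most $3J$ masks. Each has the form $r=\sum_\ell A_\ell^*\varphi_\ell$, where the sum runs over those masks, the real functions $\varphi_\ell$ are determined by them, and $\sum_\ell\|\varphi_\ell\|_\infty\lesssim_KJ$. By Lemma~\ref{lm:dim}, typically all these residuals satisfy
\begin{equation}\label{eq:rB}
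 \|r_B\|\le n^{-0.1}\|r\|,\qquad\|P_BC(\varphi_\ell)D_\ell x\|\le n^{-0.1}\|\varphi_\ell\|_\infty\|D_\ell x\|\quad\text{for all }\ell .
\end{equation}

\textbf{Step 2. Many Masks Contract Each Residual.}
We claim that there is $\tau=\tau(K)>0$ such that, typically, every residual $r$ satisfies
\begin{equation}\label{eq:good}
 \|A_\ell r\|_{L^1}\gtrsim_K\|r\|\qquad\text{for at least $2\tau L$ masks }\ell .
\end{equation}
Assume $r\ne0$, and write $r=cx+v$ with $c=y^*r$ and $v\perp y$. Since $x^*r$ is real, $|\operatorname{Im}c|\le\|v\|$. Put $a=\re c$ and rescale so that $a^2+\|v\|^2=1$. Then $\|r\|\asymp1$ and $A_\ell r=A_\ell(ax+v)$, and $\|v_B\|=o(1)$ by~\eqref{eq:rB}.

The numbers $\av{A_\ell r\cdot T_\ell(a,v)}$ are $\mathcal O_K(1)$, and their average is at least $\delta_0/10$ by Lemma~\ref{lm:coer}. Hence at least $4\tau L$ of them exceed $\delta_0/20$, for a suitable $\tau=\tau(K)$.

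Condition on the masks that determine $r$. The other masks are independent, and each satisfies $\E\|F\tD_\ell v\|_{L^4}^4\lesssim1$. The probability that more than $\tau L$ of them have $\|F\tD_\ell v\|_{L^4}>\Lambda_0$ is at most $2^L(C\Lambda_0^{-4})^{\tau L}$. This event is rare for a large constant $\Lambda_0=\Lambda_0(K)$. Since $3J\le\tau L$, at least $2\tau L$ masks satisfy both $\av{A_\ell r\cdot T_\ell(a,v)}>\delta_0/20$ and $\|F\tD_\ell v\|_{L^4}\le\Lambda_0$. For these masks, \eqref{eq:trunc} gives $\delta_0\lesssim_K\Lambda\|A_\ell r\|_{L^1}+\Lambda_0^2/\Lambda$. A large constant $\Lambda$ yields~\eqref{eq:good}.

\textbf{Step 3. Choosing the Steps.}
The rest of the argument is deterministic, so the steps may depend on $h$. At most $\tau L$ masks have $\|A_\ell h\|_{L^1}>t(h)/\tau$. Starting from any $r_0$, we can therefore make $J$ steps, each with a mask that satisfies both~\eqref{eq:good} and $\|A_\ell h\|_{L^1}\le t(h)/\tau$. By~\eqref{eq:contract}, the residuals obey $\|r_i\|\le e^{-c_Ki}\|r_0\|$. Consequently,
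\[
 |\re h^*(r_0-r_J)|\le\sum_{i<J}b\|r_i\|\,t(h)/\tau\lesssim_K\|r_0\|\,t(h).
\]
Write $r_J=\sum_\ell A_\ell^*\varphi_\ell$. By~\eqref{eq:rB}, Lemma~\ref{lm:single}(ii), and Proposition~\ref{prop:inj},
\begin{align*}
 |h^*r_J|&\le\|\alpha x+u_G\|\,\|r_J\|+n^{-0.1}\sum_\ell\|\varphi_\ell\|_\infty\|D_\ell x\|\,\|D_\ell u_B\|\\
 &\lesssim_K\big(e^{-c_KJ}\log^3n+n^{-0.1}J\log^4n\big)\,t(h)=o(1)\,t(h).
\end{align*}
Thus $|\re h^*r_0|\lesssim_K(\|r_0\|+o(1))\,t(h)$ for every initial residual.

\textbf{Step 4. Averaging.}
Choose $\ell_1,\dots,\ell_J$ independently and uniformly. The mean of $r_0$ is $Yx$, and the mean of $\|r_0\|$ is at most $\|Yx\|+\mathcal O_K(J^{-1/2})$. Proposition~\ref{prop:cert} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part (c).}
Assume the conclusions of Propositions~\ref{prop:cert}--\ref{prop:golf}, and that $y_G\ne0$. All of these hold typically. Put $p=y_G/\|y_G\|^2$ and $P=\mathrm{Id}-xp^*$. Since $p^*x=1$, we have $Px=0$, and every $v$ in the range of $P$ satisfies $v_G\perp y$.

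Let $Z$ be feasible and put $H=Z-xx^*$. Then
\[
 H=xh^*+hx^*+Z_\perp,\qquad Z_\perp=PZP^*\succeq0,\qquad h=\alpha x+u,
\]
where $\alpha=\frac12p^*Hp\in\R$ and $u=PHp$. The constraints give $2A_\ell h=-\mA_\ell(Z_\perp)\le0$. Averaging over $k$ and $\ell$, we get $2t(h)=\tr(WZ_\perp)$. The constraints also give $\tr(YH)=\avg\av{\lambda_\ell\mA_\ell(H)}=0$. By Propositions~\ref{prop:cert} and~\ref{prop:golf},
\[
 0=\tr(YZ_\perp)+2\re(h^*Yx)\ge(2c_1-C_K\eps)\,t(h).
\]
For small $\eps$, this forces $t(h)=0$. Hence $\tr(WZ_\perp)=0$, so the rows and columns of $Z_\perp$ at illuminated pixels vanish. Proposition~\ref{prop:inj} gives $\alpha=0$, $u_G=0$, and $D_\ell u_B=0$ whenever $D_\ell x\ne0$.

It remains to consider a pixel $j$ illuminated by a mask with $D_\ell x=0$. Then $x_j=0$, and $\tr(D_\ell^*D_\ell Z)=\av{\mA_\ell(Z)}=0$ gives $Z_{jj}=0$. Row $j$ of $H$ therefore vanishes, and $u_j=(Hp)_j-x_j\,p^*Hp=0$.

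We have shown that $h$ vanishes at every illuminated pixel. Hence $H_{ij}=0$ for all illuminated $i,j$.

\medskip
\textbf{Part (b).}
Some pixel is unilluminated with probability exactly $p_L$, which gives the lower bound. In the range~\eqref{eq:range}, part~(c) bounds the failure probability by $p_L+\sqrt n\,q^L$. Since $p_L\ge\frac12\min\{1,nq^L\}$ and $q^L\le n^{-0.99}$, the second term is at most $2n^{-0.49}p_L$. For smaller $L$, we have $p_L\ge1-\exp(-n^{0.01})$, and the upper bound is trivial.

\medskip
\textbf{Part (a).}
The number $L_{\rm cov}$ lies in the range~\eqref{eq:range} except with probability at most $\exp(-n^{0.01})+n^{-\omega}/q$. The conclusion of~(c) holds for all $L$ in this range simultaneously, except with probability at most $n^{-0.49}/(1-q)$. On both events, PhaseLift succeeds with $L_{\rm cov}$ masks.\qed

\section{Discussion}

For random masks with opaque pixels and an incompressible signal, the number of masks needed by PhaseLift is a coupon collector time. Neither the missing phases nor the convex relaxation costs an additional exposure.

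The theorem has three limitations. First, it is asymptotic, and the values of $s$ and $n_0$ given by the proof are large. Second, as in~\cite{CLS,GKK,HL}, the signal is fixed before the masks are drawn. We do not determine the exact threshold for recovering all signals at once, nor the threshold for signals of bounded sparsity, where other obstructions appear. Third, the data are noiseless. At the hitting time some pixel has been seen only once, and it would be useful to know how many further masks give a prescribed accuracy under photon noise.

\appendix

\section{Mask Lower Bounds}\label{ap:lower}

If pixel $j$ is unilluminated, all vectors $x+ce_j$ give the same data. Hence $L_{\rm cov}\le L_{\rm id}$. If $x$ has no zero entries, changing the sign of $x_j$ shows that knowledge of $\|x\|$ does not help; this is the argument of~\cite[Appendix~A]{HL}. The inequality $L_{\rm id}\le L_{\rm PL}$ holds because every signal with the same data lifts to a feasible point.

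The following observation, based on the argument of~\cite[Lemma~19]{GKK}, shows that the hypothesis on the signal cannot be dropped.

\begin{proposition}
Let $x=e_0$, and suppose that $|d|\in\{0,1\}$. If $q=\frac12$, then $\PP(L_{\rm id}\le L)\le(1-2^{1-L})^{n-1}$. If $q<\frac12$, then with probability tending to one,
\[
 L_{\rm id}\ge(1-o(1))\frac{\log n}{\mathsf h(q)},\qquad\text{where}\quad\mathsf h(q)=q\log\frac1q+(1-q)\log\frac1{1-q}<\log\frac1q .
\]
\end{proposition}

\begin{proof}
If a pixel $j\ne0$ has the same illumination pattern $(|d_{\ell,j}|)_{\ell\le L}$ as pixel $0$, then $e_j$ and $e_0$ give the same data. Identifiability thus requires that pixel $0$ has a nonzero pattern, and that every other pixel avoids both this pattern and the zero pattern. This proves the first claim.

For the second, the law of large numbers shows that, with probability tending to one, the pattern of pixel $0$ has probability $e^{-(\mathsf h(q)+o(1))L}$. If $L=\lfloor(1-\kappa)\log n/\mathsf h(q)\rfloor$ with $\kappa\in(0,1)$ fixed, some other pixel shares it with probability tending to one.
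\end{proof}

\section{Energy on Small Sets of Frequencies}\label{ap:RV}

A closely related estimate is~\cite[Proposition~5]{CJWX}. We derive the version needed here from a lemma of Rudelson and Vershynin~\cite{RV}; see~\cite[Lemma~8.2]{Rauhut} for the complex case. We use the following special case. If $a_1,\dots,a_n$ is an orthonormal basis of $\C^n$ with $\|a_j\|_\infty\le n^{-1/2}$, and $\epsilon_j$ are independent random signs, then for $1\le r\le n$,
\begin{equation}\label{eq:RV}
 \E\max_{|\Omega|\le r}\Big\|P_\Omega\sum_j\epsilon_ja_ja_j^*\,P_\Omega\Big\|\lesssim\sqrt{r/n}\,\log^2n .
\end{equation}

\begin{lemma}\label{lm:RV}
Typically, every $u$ with $\|u\|\le1$ satisfies
\[
 \avg\big\|F\tD_\ell u\,\ind_{\{|F\tD_\ell u|>\log^3n\}}\big\|_{L^2}^2\lesssim1/\log n .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil2n/(q^2\log^6n)\rceil$. For a diagonal matrix $\Delta$, put
\[
 f(\Delta)=\max_{|\Omega|\le r}\|C(\ind_\Omega)\Delta C(\ind_\Omega)\|.
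\]
For $\ell\ne i$, the matrix $\tD_\ell\tD_i^*$ has independent, bounded, centered diagonal entries. Symmetrization, the contraction principle, and~\eqref{eq:RV} for the Fourier basis give $\E f(\tD_\ell\tD_i^*)\lesssim1/\log n$.

A unit vector with at most $r$ frequencies has entries of modulus at most $\sqrt{r/n}$. Hence $f$ is a convex $\sqrt{r/n}$-Lipschitz function of the diagonal. By Lemma~\ref{lm:tal}, $f(\tD_\ell\tD_i^*)\lesssim1/\log n$ for all $\ell\ne i$, except with probability $CL^2\exp(-c\log^4n)$.

Given $u$, the sets $\Omega_\ell=\{|F\tD_\ell u|>\log^3n\}$ have at most $r/2$ elements, by Markov's inequality. Let $U$ be the matrix obtained by stacking the blocks $C(\ind_{\Omega_\ell})\tD_\ell$. The diagonal blocks of $UU^*$ have norm at most $q^{-2}$, and the other blocks have norm $\mathcal O(1/\log n)$. The average in the statement is therefore at most $\|UU^*\|/L\lesssim1/L+1/\log n$.
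\end{proof}

\end{document}
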